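# A Short Convergence Proof for Self-Adaptive Proximal Algorithms for Split Variational Inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the split variational inclusion problem for two maximal monotone operators in real Hilbert spaces, assuming that it has a solution. We give a short, self-contained proof of the weak and strong convergence theorems of Suantai, Kesornprom and Cholamjiak for their self-adaptive proximal algorithms. As in those theorems, the resolvent parameters stay away from $0$, the relaxation parameters stay away from $0$ and $4$, and the anchor weights of the strongly convergent algorithm tend to zero and have infinite sum. Strong convergence follows from a penalty argument. It needs no preliminary bound on the iterates, no estimate of $\|x_{n+1}-x_n\|$ and no lemma on non-monotone real sequences. The assumption that the regularizing term in the stepsize tends to zero is not needed.

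**Keywords:** split variational inclusion problem; proximal algorithm; self-adaptive stepsize; Halpern iteration; Hilbert spaces

## 1. Introduction

Let $H$ be a real Hilbert space. An operator $B:H\to 2^H$ is monotone if $\langle b-b',a-a'\rangle\ge 0$ whenever $b\in Ba$ and $b'\in Ba'$. It is maximal monotone if, in addition, it has no proper monotone extension. The proximal method of Martinet [1] and Rockafellar [2] looks for a zero of such an operator by iterating the resolvents $J^B_\beta=(I+\beta B)^{-1}$, $\beta>0$.

The split variational inclusion problem (SVIP), studied by Moudafi [3] and Byrne et al. [4], couples two such inclusions. It asks for $x^*\in H_1$ with

$$0\in B_1x^*\quad\text{and}\quad 0\in B_2(Ax^*).\tag{1}$$

Throughout the paper, $H_1$ and $H_2$ are real Hilbert spaces, $B_i:H_i\to2^{H_i}$ is maximal monotone for $i=1,2$, and $A:H_1\to H_2$ is bounded and linear with adjoint $A^*$. **The solution set $\Omega$ of (1) is assumed to be nonempty.**

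Byrne et al. [4] proved that, for $\beta>0$ and $0<\gamma<2/\|A\|^2$, the iteration

$$x_{n+1}=J^{B_1}_\beta\big(x_n-\gamma A^*(I-J^{B_2}_\beta)Ax_n\big)$$

converges weakly to a point of $\Omega$. Choosing $\gamma$ requires information about $\|A\|$. For the split feasibility problem, López et al. [5] avoided this by computing the stepsize from the current iterate.

In 2019, Suantai, Kesornprom and Cholamjiak [6] carried that idea over to the SVIP. Given $x_n\in H_1$, their basic step produces $y_n$ as follows:

$$r_n=(I-J^{B_2}_{\beta_n})Ax_n,\qquad g_n=A^*r_n,\qquad \gamma_n=\frac{\rho_n\|r_n\|^2}{2(\|g_n\|^2+\theta_n)},\tag{2}$$

$$v_n=x_n-\gamma_ng_n,\qquad y_n=J^{B_1}_{\beta_n}v_n.\tag{3}$$

In their notation, $f(x_n)=\frac12\|r_n\|^2$ and $g(x_n)=g_n$. The parameters satisfy

$$\beta_n>0,\quad 0<\rho_n<4,\quad 0<\theta_n<1,\quad \liminf_{n\to\infty}\beta_n>0,\quad \inf_n\rho_n(4-\rho_n)>0.\tag{4}$$

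Their two main results are the following.

**Theorem 1** ([6], Theorems 5 and 6). *Assume (4) and $\theta_n\to0$, and let $x_1\in H_1$.*

(i) *If $x_{n+1}=y_n$, then $\{x_n\}$ converges weakly to a point of $\Omega$.*

(ii) *If $x_{n+1}=\alpha_nu+(1-\alpha_n)y_n$, where $u\in H_1$, $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$, then $\{x_n\}$ converges strongly to $P_\Omega u$, the point of $\Omega$ nearest to $u$.*

Part (ii), an iteration of Halpern type [7], is the harder one, because the distance from $x_n$ to the limit need not decrease. Its proof in [6] has four stages:

1. bounding the iterates;
2. passing to subsequences on which the residuals vanish, through a lemma of He and Yang [8];
3. locating weak cluster points, by a comparison of resolvents and the demiclosedness principle;
4. proving $\|x_{n+1}-x_n\|\to0$ on those subsequences, so that the variational inequality for $P_\Omega u$ can be applied.

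Other proofs for iterations of this type carry out the second stage with the lemmas of Maingé [9] or of Saejung and Yotkaew [10]. The abstract convergence theorems in [11,12] rest on lemmas of this kind, and so does the recent finite-dimensional analysis in [13].

We prove Theorem 1, without the assumption $\theta_n\to0$, by an argument in which the first, second and fourth stages do not occur. The third becomes a passage to the limit in the definition of monotonicity. The idea is to write

$$\|x_{n+1}-z\|^2\le(1-\alpha_n)\|x_n-z\|^2+\alpha_n\big(\operatorname{dist}(u,\Omega)^2-E_n\big),\qquad z=P_\Omega u,$$

where $E_n$ is, up to a factor tending to $1$, the sum of $\|y_n-u\|^2$ and a penalty for violating (1). The weight of the penalty tends to infinity, and this forces $\liminf_n E_n\ge\operatorname{dist}(u,\Omega)^2$.

The individual ingredients have earlier sources. The descent estimate in Lemma 2 (i) is that of [5,6] and is proved again here. Expanding a Halpern step so as to retain the term $\|y_n-u\|^2$ is customary in CAT(0) spaces; see Saejung [14]. We recall the device of dividing the descent term by $\alpha_n$ from work of Yao and coauthors on self-adaptive methods (for example, [15]), where it is used with an inner-product error term after the iterates have been bounded. The closing scalar computation is a special case of Xu's lemma [16], and the weak convergence proof is Opial's argument [17]. Our contribution is to combine the expansion with the division by $\alpha_n$. The resulting quantity $E_n$ supplies boundedness, vanishing residuals and the identification of the limit at once.

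## 2. Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence. The following textbook facts about Hilbert spaces will be used (see [18]):

- bounded sequences have weakly convergent subsequences, and weakly convergent sequences are bounded;
- the norm is weakly lower semicontinuous, and bounded linear operators preserve weak convergence;
- a nonempty closed convex set contains a unique point nearest to any given point.

We also use the identity

$$\|ta+(1-t)b\|^2=t\|a\|^2+(1-t)\|b\|^2-t(1-t)\|a-b\|^2,\qquad t\in[0,1].\tag{5}$$

By Minty's theorem [18], the resolvents of a maximal monotone operator $B$ are single-valued and everywhere defined, so (2) and (3) make sense. By definition, $p=J^B_\beta x$ means that $(x-p)/\beta\in Bp$.

The first lemma is classical.

**Lemma 1.** *Let $B:H\to2^H$ be maximal monotone. Then $B^{-1}(0)$ is closed and convex. If $b_k\in Ba_k$, $a_k\rightharpoonup w$ and $b_k\to0$, then $0\in Bw$.*

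**Proof.** By maximal monotonicity, $0\in Bw$ if and only if $\langle b,a-w\rangle\ge0$ for all $a,b$ with $b\in Ba$. Each of these inequalities defines a closed convex set of points $w$, which gives the first assertion. For the second, let $k\to\infty$ in $\langle b-b_k,a-a_k\rangle\ge0$. □

In particular, $\Omega=B_1^{-1}(0)\cap A^{-1}(B_2^{-1}(0))$ is closed and convex, so $P_\Omega u$ exists.

The second lemma contains all that we need about the step (2)–(3). Put

$$q_n=\frac{\|r_n\|^2}{2\sqrt{\|g_n\|^2+\theta_n}},\qquad D_n=\|v_n-y_n\|^2+\rho_n(4-\rho_n)q_n^2\ \ge 0.$$

**Lemma 2.** *Assume (4). Let $\{x_n\}$ be any sequence in $H_1$, and define $y_n$ by (2)–(3).*

(i) *For all $z\in\Omega$ and all $n$, we have $\|y_n-z\|^2\le\|x_n-z\|^2-D_n$.*

(ii) *If $D_n\to0$ and $y_n\rightharpoonup w$ along one and the same subsequence, then $w\in\Omega$.*

**Proof.** The definitions of the resolvents and of $\gamma_n$ give

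$$\frac{v_n-y_n}{\beta_n}\in B_1y_n,\qquad \frac{r_n}{\beta_n}\in B_2(Ax_n-r_n),\tag{6}$$

$$\gamma_n\|r_n\|^2=2\rho_nq_n^2,\qquad \gamma_n\|g_n\|\le\rho_nq_n.\tag{7}$$

(i) Since $0\in B_1z$ and $0\in B_2(Az)$, monotonicity and (6) yield

$$\langle v_n-y_n,y_n-z\rangle\ge0,\qquad \langle g_n,x_n-z\rangle=\langle r_n,Ax_n-Az\rangle\ge\|r_n\|^2.$$

Using these two inequalities in turn, and then (7), we obtain

$$\begin{aligned}
\|y_n-z\|^2+\|v_n-y_n\|^2&\le\|v_n-z\|^2\\
&\le\|x_n-z\|^2-2\gamma_n\|r_n\|^2+\gamma_n^2\|g_n\|^2\\
&\le\|x_n-z\|^2-\rho_n(4-\rho_n)q_n^2.
\end{aligned}$$

(ii) All limits are taken along the subsequence. From $D_n\to0$ and (4), we get $v_n-y_n\to0$ and $q_n\to0$. By (7), $\|x_n-v_n\|\le4q_n\to0$, so $x_n\rightharpoonup w$. Since $\theta_n<1$,

$$\|r_n\|^2=2q_n\sqrt{\|g_n\|^2+\theta_n}\le2q_n\big(\|A\|\,\|r_n\|+1\big).$$

Solving this quadratic inequality gives $\|r_n\|\le2\|A\|q_n+\sqrt{2q_n}\to0$. Hence $Ax_n-r_n\rightharpoonup Aw$. As $\liminf_n\beta_n>0$, both left-hand sides in (6) tend strongly to $0$. Lemma 1 now gives $0\in B_1w$ and $0\in B_2(Aw)$. □

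## 3. Weak Convergence Result

**Theorem 2.** *Assume $\Omega\ne\emptyset$ and (4). Then the sequence $\{x_n\}$ of Algorithm 1 converges weakly to a point of $\Omega$.*

> **Algorithm 1** ([6], Algorithm 2). Start from any $x_1\in H_1$. Given $x_n$, compute $y_n$ by (2)–(3) and set $x_{n+1}=y_n$.

**Proof.** By Lemma 2 (i), for each $z\in\Omega$,

$$0\le D_n\le\|x_n-z\|^2-\|x_{n+1}-z\|^2.$$

Thus $\|x_n-z\|$ converges, $\{x_n\}$ is bounded and $D_n\to0$. Since $x_{n+1}=y_n$, Lemma 2 (ii) shows that every weak cluster point of $\{x_n\}$ lies in $\Omega$. If $w$ and $w'$ are two such points, then

$$2\langle x_n,w-w'\rangle=\|x_n-w'\|^2-\|x_n-w\|^2+\|w\|^2-\|w'\|^2$$

converges. Evaluating the limit along the two subsequences gives $\langle w,w-w'\rangle=\langle w',w-w'\rangle$, so $w=w'$. A bounded sequence with only one weak cluster point converges weakly to it. □

## 4. Strong Convergence Result

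**Theorem 3.** *Assume $\Omega\neq\emptyset$ and (4), and let $\{\alpha_n\}\subseteq(0,1)$ satisfy*

$$\lim_{n\to\infty}\alpha_n=0,\qquad\sum_{n=1}^\infty\alpha_n=\infty.\tag{8}$$

*Then the sequence $\{x_n\}$ of Algorithm 2 converges strongly to $P_\Omega u$.*

> **Algorithm 2** ([6], Algorithm 3). Start from any $x_1,u\in H_1$. Given $x_n$, compute $y_n$ by (2)–(3) and set $x_{n+1}=\alpha_nu+(1-\alpha_n)y_n$.

**Proof.** Put $z=P_\Omega u$, $d=\|u-z\|$, $s_n=\|x_n-z\|^2$ and

$$E_n=(1-\alpha_n)\Big(\|y_n-u\|^2+\frac{D_n}{\alpha_n}\Big).$$

By (5) and Lemma 2 (i),

$$\begin{aligned}
s_{n+1}&=\alpha_nd^2+(1-\alpha_n)\|y_n-z\|^2-\alpha_n(1-\alpha_n)\|y_n-u\|^2\\
&\le(1-\alpha_n)s_n+\alpha_n(d^2-E_n).
\end{aligned}\tag{9}$$

We claim that $L:=\liminf_nE_n\ge d^2$. We may suppose that $L<\infty$ and pass to a subsequence along which $E_n\to L$. Since $\alpha_n\to0$, the sequence $\{y_n\}$ is bounded and $D_n\to0$ along this subsequence. Along a further subsequence, $y_n\rightharpoonup w$, and $w\in\Omega$ by Lemma 2 (ii). Taking the lower limit along this last subsequence, we get

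$$d^2\le\|w-u\|^2\le\liminf\|y_n-u\|^2\le L,$$

which proves the claim.

Given $\varepsilon>0$, choose $N$ such that $d^2-E_n\le\varepsilon$ for all $n\ge N$. For these $n$, (9) gives $s_{n+1}-\varepsilon\le(1-\alpha_n)(s_n-\varepsilon)$, and hence

$$s_{n+1}-\varepsilon\le(s_N-\varepsilon)\prod_{k=N}^n(1-\alpha_k).$$

The product tends to $0$ because $\sum_k\alpha_k=\infty$. Thus $\limsup_ns_n\le\varepsilon$ for every $\varepsilon>0$, that is, $x_n\to z$. □

Theorems 2 and 3 together contain Theorem 1.

## 5. Split Feasibility Problem

Let $C\subseteq H_1$ and $Q\subseteq H_2$ be nonempty, closed and convex. The split feasibility problem of Censor and Elfving [19] asks for a point of $C\cap A^{-1}(Q)$.

The normal cone operator $N_C$ is maximal monotone, its zero set is $C$, and each of its resolvents is the projection $P_C$ (see [18]). The same holds for $Q$. Taking $B_1=N_C$, $B_2=N_Q$ and $\beta_n=1$ in Theorems 2 and 3, we recover Theorems 7 and 10 of [6], again without the assumption $\theta_n\to0$.

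**Theorem 4.** *Suppose that $\Omega=C\cap A^{-1}(Q)\ne\emptyset$, $0<\rho_n<4$, $\inf_n\rho_n(4-\rho_n)>0$ and $0<\theta_n<1$. Let $x_1\in H_1$ and, given $x_n$, put*

$$r_n=(I-P_Q)Ax_n,\qquad y_n=P_C\Big(x_n-\frac{\rho_n\|r_n\|^2}{2(\|A^*r_n\|^2+\theta_n)}A^*r_n\Big).$$

(i) *If $x_{n+1}=y_n$, then $\{x_n\}$ converges weakly to a point of $\Omega$.*

(ii) *If $x_{n+1}=\alpha_nu+(1-\alpha_n)y_n$, where $u\in H_1$ and $\{\alpha_n\}\subseteq(0,1)$ satisfies (8), then $\{x_n\}$ converges strongly to $P_\Omega u$.*

## 6. Conclusions

For a solvable SVIP with parameters satisfying (4), both convergence theorems of [6] follow from one lemma about a single step. Weak convergence then comes from Opial's classical argument. The main simplification is in the proof of strong convergence under (8), which reduces to the recursion (9) and one application of weak compactness. That proof uses the step only through the two assertions of Lemma 2 and the fact that $\Omega$ is nonempty, closed and convex, so it applies unchanged to any other step with these properties.

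## References

1. Martinet, B. Régularisation d'inéquations variationnelles par approximations successives. *Rev. Française Informat. Recherche Opérationnelle* **1970**, *4*, 154–158.
2. Rockafellar, R.T. Monotone operators and the proximal point algorithm. *SIAM J. Control Optim.* **1976**, *14*, 877–898.
3. Moudafi, A. Split monotone variational inclusions. *J. Optim. Theory Appl.* **2011**, *150*, 275–283.
4. Byrne, C.; Censor, Y.; Gibali, A.; Reich, S. The split common null point problem. *J. Nonlinear Convex Anal.* **2012**, *13*, 759–775.
5. López, G.; Martín-Márquez, V.; Wang, F.; Xu, H.K. Solving the split feasibility problem without prior knowledge of matrix norms. *Inverse Probl.* **2012**, *28*, 085004.
6. Suantai, S.; Kesornprom, S.; Cholamjiak, P. Modified proximal algorithms for finding solutions of the split variational inclusions. *Mathematics* **2019**, *7*, 708.
7. Halpern, B. Fixed points of nonexpanding maps. *Bull. Am. Math. Soc.* **1967**, *73*, 957–961.
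8. He, S.; Yang, C. Solving the variational inequality problem defined on intersection of finite level sets. *Abstr. Appl. Anal.* **2013**, *2013*, 942315.
9. Maingé, P.E. Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization. *Set-Valued Anal.* **2008**, *16*, 899–912.
10. Saejung, S.; Yotkaew, P. Approximation of zeros of inverse strongly monotone operators in Banach spaces. *Nonlinear Anal.* **2012**, *75*, 742–750.
11. Khatibzadeh, H.; Mohebbi, V. On the iterations of a sequence of strongly quasi-nonexpansive mappings with applications. *arXiv* **2016**, arXiv:1611.02979.
12. Sipoş, A. Abstract strongly convergent variants of the proximal point algorithm. *arXiv* **2021**, arXiv:2108.13994.
13. Barros, P.; Guigues, V.; Behling, R.; Santos, L.-R. New operator designs for Halpern iterations with explicit rates under Hölder error bounds. *arXiv* **2026**, arXiv:2601.14451.
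14. Saejung, S. Halpern's iteration in CAT(0) spaces. *Fixed Point Theory Appl.* **2010**, *2010*, 471781.
15. Yao, Y.; Yao, Z.; Abdou, A.A.N.; Cho, Y.J. Self-adaptive algorithms for proximal split feasibility problems and strong convergence analysis. *Fixed Point Theory Appl.* **2015**, *2015*, 205.
16. Xu, H.K. Iterative algorithms for nonlinear operators. *J. Lond. Math. Soc.* **2002**, *66*, 240–256.
17. Opial, Z. Weak convergence of the sequence of successive approximations for nonexpansive mappings. *Bull. Am. Math. Soc.* **1967**, *73*, 591–597.
18. Bauschke, H.H.; Combettes, P.L. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed.; Springer: Cham, Switzerland, 2017.
19. Censor, Y.; Elfving, T. A multiprojection algorithm using Bregman projections in a product space. *Numer. Algorithms* **1994**, *8*, 221–239.
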